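# The effective sample size of Stone weights in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averaging methods estimate a conditional distribution by a weighted empirical distribution. We ask how many observations a vector of weights is worth when the error is measured by the Wasserstein distance of order $p$ on $\mathbb R^d$. We determine the worst-case expected error of every vector of probability weights, up to constants depending only on $p$ and $d$. The usual $\ell^2$ norm is the right quantity exactly when $d\le 2p$ and $(p,d)\ne(1,2)$. It needs an entropy correction for $(p,d)=(1,2)$. It is replaced by the $\ell^{d/(d-1)}$ norm for $p=1$, $d\ge3$, and by the weak $\ell^{d/(d-p)}$ norm for $1<p<d/2$. We also solve the problem for the uniform distribution, which extends the Ajtai–Komlós–Tusnády theorem to arbitrary masses, and we derive a two-sided quantitative version of Stone's theorem.

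**Keywords:** distributional regression, Wasserstein distance, effective sample size, optimal matching.

**MSC 2020 subject classification:** 62G05, 60B10.

## 1 Introduction

Many probabilistic forecasts are produced by reweighting past outcomes. Kernel methods, nearest neighbors and forests all attach a weight $w_i$ to each observed response $Y_i$ and return the distribution $\sum_i w_i\delta_{Y_i}$. Dombry, Modeste and Pic (2023) proved that the conditions of Stone (1977) make this forecast universally consistent in every Wasserstein distance $\mathcal W_p$ and every response dimension $d$. For $p=d=1$, they bound its stochastic error by a multiple of $(\sum_i w_i^2)^{1/2}$. Following a convention that goes back to Kish (1965), they interpret $1/\sum_i w_i^2$ as an effective sample size.

For other values of $p$ and $d$, the sharp theory mostly concerns equal weights. Rates for the empirical distribution were obtained by Ajtai, Komlós and Tusnády (1984), Dereich, Scheutzow and Schottstedt (2013) and Fournier and Guillin (2015), among others. In regression, Bénézet, Cheng and Jaimungal (2024) study equal weights on a neighborhood of the query point. Park, Moon and Kim (2026) find the minimax rates for $p=1$, and for $p>1$ under density bounds. For unequal weights, Keehan, Anderson and Wiesemann (2025) give upper bounds in terms of Kish's quantity. Coste and Goldman (2026) obtain sharp rates for importance sampling, a different setting where the weight of a point depends on its position. Effective sample sizes based on Rényi entropies also appear in the Monte Carlo literature, see Martino and Elvira (2026).

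This paper identifies the quantity that governs the Wasserstein error of arbitrary weights. Our bounds are two-sided for each individual weight vector, with no assumption on its shape. They show that Kish's formula can be wrong by a power of the sample size as soon as $d>2p$. They also reveal a difference between $p=1$ and $p>1$ in this range that equal weights cannot detect. As an application, we obtain the order of the maximal risk of every weighted nearest neighbor rule under a uniform design. Some rules with very uneven weights, which Kish's formula would reject, turn out to be rate optimal.

Section 2 fixes the notation and recalls the tools we need. Section 3 states the results for the worst-case distribution (Theorem 1), for the uniform distribution (Theorem 2) and for regression (Theorem 3), followed by examples. Section 4 contains the proofs.

## 2 Background

### 2.1 Probability weights

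Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^k\times\mathbb R^d$, and let $F_x$ be the law of $Y$ given $X=x$. *Probability weights* $W_n(x)=(W_{ni}(x))_{i\le n}$ are nonnegative measurable functions of $x,X_1,\dots,X_n$ with sum one. They define the estimator
$$\hat F_{n,x}=\sum_{i=1}^n W_{ni}(x)\delta_{Y_i}.$$

To isolate its stochastic error, we fix a deterministic probability vector $w$, draw $Y_1,\dots,Y_n$ independently from a single law $\mu$, and put
$$\mu_w=\sum_{i=1}^n w_i\delta_{Y_i}.$$
Zero weights are omitted from all sums. With $w_{(1)}\ge w_{(2)}\ge\cdots$ the decreasing rearrangement and $q>1$, we write
$$\|w\|_q=\Big(\sum_i w_i^q\Big)^{1/q},\qquad \|w\|_{q,\infty}=\max_i i^{1/q}w_{(i)},\qquad n_q(w)=\Big(\sum_i w_i^q\Big)^{1/(1-q)}.$$
The number $n_q(w)$ is the exponential of the Rényi entropy of order $q$. It is nonincreasing in $q$ and equals $\kappa$ for $\kappa$ equal weights. Kish's effective sample size is $n_2(w)$.

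### 2.2 Wasserstein distances

For $p\ge1$, $\mathcal W_p^p(\mu,\nu)$ is the minimum of $\mathbb E|Z-Z'|^p$ over all couplings of $\mu$ and $\nu$, where $|\cdot|$ is the Euclidean norm. Let $I=[0,1)^d$ and let $m$ be the uniform law on $I$. We denote by $\ell(Q)$ the side of a dyadic cube $Q\subset I$, and by $Q_j(x)$ the dyadic cube of side $2^{-j}$ containing $x$. Unless otherwise stated, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $p$ and $d$.

We use three standard facts about laws $\mu,\nu$ on $I$. The first is Kantorovich duality (Villani, 2009, Theorem 5.10):
$$\mathcal W_p^p(\mu,\nu)=\sup\Big\{\int f\,d\nu-\int g\,d\mu\Big\},\tag{1}$$
over continuous $f,g$ on $\bar I$ such that $f(y)-g(z)<|y-z|^p$ for all $y,z$. For $p=1$, one may instead take $f=g$ smooth and 1-Lipschitz. The second is the multiscale bound (Dereich et al., 2013; Fournier and Guillin, 2015):
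$$\mathcal W_p^p(\mu,\nu)\lesssim\sum_{j\ge1}2^{-jp}\sum_{\ell(Q)=2^{-j}}|\mu(Q)-\nu(Q)|.\tag{2}$$
Third, if $p>1$ and a weakly continuous curve of laws solves $\partial_t\rho_t+\operatorname{div}(v_t\rho_t)=0$ in the sense of distributions on $(0,1)\times\mathbb R^d$, then (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1)
$$\mathcal W_p(\rho_0,\rho_1)\le\int_0^1\|v_t\|_{L^p(\rho_t)}\,dt.\tag{3}$$

## 3 Main results

### 3.1 The effective sample size

Throughout, we set $r=2$ if $d\le2p$ and $r=d/(d-p)\in(1,2)$ if $d>2p$.

**Definition 1.** For a nonnegative vector $w$, let
$$\mathcal N_{p,d}(w)=\begin{cases}\|w\|_2&\text{if } d\le 2p,\ (p,d)\neq(1,2),\\[2pt] \Big(\sum_i w_i^2\log\dfrac{e\|w\|_2}{w_i}\Big)^{1/2}&\text{if } p=1,\ d=2,\\[4pt] \|w\|_{r}&\text{if } p=1,\ d\ge3,\\[2pt] \|w\|_{r,\infty}&\text{if } 1<p<d/2.\end{cases}$$
The dispersion of a law $\mu$ on $\mathbb R^d$ is
$$J(\mu)=\inf_{z\in\mathbb R^d}\int_0^\infty t^{p-1}\mu(|y-z|>t)^{1/r}\,dt.$$

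The dispersion is finite when $\mu$ has a moment of order larger than $rp$. For $p=d=1$, it is equivalent up to absolute constants to the quantity $\int\sqrt{F(1-F)}$ used by Dombry et al. (2023).

**Theorem 1.** *For all $p\ge1$, $d\ge1$, $M>0$ and every probability vector $w$,*
$$\sup_{J(\mu)\le M}\mathbb E\big[\mathcal W_p^p(\mu_w,\mu)\big]\asymp M\,\mathcal N_{p,d}(w).$$
*The supremum over all laws on $I$ is of order $\mathcal N_{p,d}(w)$. If $p=1$ or $d\le2p$, the lower bound is achieved by a law that does not depend on $n$ or $w$.*

For $\kappa\ge2$ equal weights, $\mathcal N_{p,d}(w)$ is of order $\kappa^{-1/2}$ in the first case, $(\log\kappa/\kappa)^{1/2}$ in the second and $\kappa^{-p/d}$ in the last two. (The first case includes the boundary $d=2p>2$, where (2) would lose a logarithm.) Hence, for $d>2p$, the weights $w$ are worth
$$n_{d/(d-1)}(w)\ \text{ observations if }p=1,\qquad \min_i\ i^{1-d/p}\,w_{(i)}^{-d/p}\ \text{ observations if }p>1.$$

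**Remark 1.** Let $d>2p$ and $n_2(w)=\kappa$. Since $\|w\|_2\lesssim\|w\|_{r,\infty}\le\|w\|_r\le\|w\|_2^{2p/d}$, we have
$$\kappa^{-1/2}\lesssim\mathcal N_{p,d}(w)\le\kappa^{-p/d}.$$
Equal weights reach the upper end. One weight close to $\kappa^{-1/2}$, completed by very many small equal weights, reaches the lower end. Thus no function of Kish's quantity describes the error.

For $p>1$, the lower bound in Theorem 1 comes from discrete laws. The uniform law obeys a different formula. For $d\ge2$, we write $s=d/(d-1)$.

**Theorem 2.** *For all $p\ge1$, $d\ge2$ and every probability vector $w$,*
$$\mathbb E\big[\mathcal W_p^p(m_w,m)\big]\asymp\mathcal N_{1,d}(w)^p+\sum_i w_i^{1+p/d}+\mathbf 1_{\{p=s\}}\sum_i w_i^p\log_+\frac{w_i^{1/d}}{\|w\|_s}.$$

For $d\ge3$, the first two terms equal $n_s(w)^{-p/d}$ and $n_{1+p/d}(w)^{-p/d}$. When $p\ne s$, we therefore get
$$\mathbb E\big[\mathcal W_p^p(m_w,m)\big]\asymp n_q(w)^{-p/d},\qquad q=\max\Big(\frac d{d-1},\,1+\frac pd\Big).$$
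This is Kish's order $q=2$ only for $p=d$. For $p=d=2$, the two logarithms combine and give
$$\mathbb E\big[\mathcal W_2^2(m_w,m)\big]\asymp\sum_i w_i^2\log(e/w_i),$$
which reduces to the Ajtai–Komlós–Tusnády rate $(\log n)/n$ for equal weights.

### 3.2 A quantitative version of Stone's theorem

The following class extends that of Dombry et al. (2023) to all $p$ and $d$.

**Definition 2.** For $0<H\le1$ and $L,M>0$, let $\mathcal D_{p,d}(H,L,M)$ be the class of laws of $(X,Y)$ such that $X\in[0,1]^k$ and, for all $x,x'\in[0,1]^k$,
$$\mathcal W_p(F_x,F_{x'})\le L|x-x'|^H,\qquad J(F_x)\le M.$$

**Theorem 3.** *Fix $n$, a law of $X$ on $[0,1]^k$ and probability weights $W_n$. Let $R_n$ be the supremum of $\mathbb E[\mathcal W_p^p(\hat F_{n,X},F_X)]$ over the members of $\mathcal D_{p,d}(H,L,M)$ with this marginal. Then*
$$R_n\lesssim L^p\,\mathbb E\Big[\sum_i W_{ni}(X)|X_i-X|^{Hp}\Big]+M\,\mathbb E\big[\mathcal N_{p,d}(W_n(X))\big].$$
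*The reverse inequality holds if $p=1$, or if $d\le2p$, or if the decreasing rearrangement of $W_n(X)$ is deterministic. In the remaining case, it holds with the last expectation replaced by $\max_i i^{1/r}\mathbb E[W_{n(i)}(X)]$. The constants depend only on $p,d,k,H$.*

The two terms quantify Stone's requirements that the weights be local and that the largest weight vanish.

### 3.3 Applications

A weighted nearest neighbor rule gives a deterministic weight $v_i$ to the $i$-th nearest neighbor of $x$. Theorem 3 is two-sided for all such rules.

**Corollary 1.** *If $X$ is uniform on $[0,1]^k$, then for every probability vector $v$, with constants depending only on $p,d,k,H$,*
$$R_n\asymp L^p\sum_i v_i\,(i/n)^{Hp/k}+M\,\mathcal N_{p,d}(v).$$

In the examples, $L$, $M$ and the exponent $a$ are fixed.

**Example 1** (singular weights). Let $d>2p$ and $v_i\propto i^{-a}\mathbf 1_{\{i\le\kappa\}}$, with $0\le a<1$ and $2\le\kappa\le n$. These are rank analogues of the singular kernels of Belkin, Rakhlin and Tsybakov (2019), whose optimality condition for mean regression corresponds to $a<1/2$. The first term in Corollary 1 is of order $(\kappa/n)^{Hp/k}$. Since $v_i\asymp\kappa^{a-1}i^{-a}$,
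$$\mathcal N_{p,d}(v)\asymp\begin{cases}\kappa^{-p/d}&\text{if } a<1-p/d,\text{ or } a=1-p/d\text{ and }p>1,\\ \kappa^{-1/d}(\log\kappa)^{1-1/d}&\text{if } a=1-1/d\text{ and }p=1,\\ \kappa^{a-1}&\text{if } a>1-p/d.\end{cases}$$
With the best $\kappa$, the rule matches the rate $n^{-pH/(Hd+k)}$ of equal weights exactly in the first case. For $p=1$, this is the minimax rate of Park et al. (2026), and it is attained if and only if $a<1-1/d$. For instance, when $p=1$, $d=10$ and $a=0.8$, the effective sample size is of order $\kappa$, whereas $n_2(v)\asymp\kappa^{0.4}$.

**Example 2** (harmonic weights). The weights $v_i\propto1/i$, $i\le n$, need no tuning. Both terms in Corollary 1 are of order $1/\log n$, so $R_n\asymp1/\log n$ for all $p$, $d$, $k$ and $H$. For $d>2p$, the bound through Kish's quantity in Remark 1 would give only $(\log n)^{-2p/d}$.

## 4 Proofs

### 4.1 Preliminary results

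For a law $\mu$ on $I$, let $\mu^*(x)=\sup_{t>0}t^{-d}\mu(x+[-t,t]^d)$. The Hardy–Littlewood inequality $m(\mu^*>t)\lesssim1/t$ gives
$$\int_I\mu^*(x)^\theta dx\le C_{\theta,d},\qquad 0<\theta<1.\tag{4}$$

For $u\in C^1(\mathbb R^d)$ and $y\in I$, integrate the identity $u(y)-u(z)=\int_0^1\nabla u(y+t(z-y))\cdot(y-z)\,dt$ over $z\in I$. This yields
$$u(y)-\int u\,dm=\int_I\nabla u(x)\cdot K(x,y)\,dx,\qquad |K(x,y)|\lesssim|x-y|^{1-d},\tag{5}$$
where $K(x,y)=(y-x)\int_0^1\mathbf 1_I\big(y+\frac{x-y}t\big)t^{-d-1}dt$. The bound holds because the indicator vanishes for $t<|x-y|/\sqrt d$.

**Lemma 1.** *Let $d\ge2$ and $\lambda=\mathcal N_{1,d}(w)$. Let $\xi_i$ be independent random vectors in $\mathbb R^d$ with $|\xi_i|\le b_i\le\infty$ and $\mathbb P(|\xi_i|>t)\le(w_i/t)^s$ for all $t>0$. Then, for $p\geq 1$,*
$$\mathbb E\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|^p\lesssim\lambda^p+\sum_i w_i^s\int_\lambda^{\max(\lambda,b_i)}t^{p-s-1}dt.$$
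*In particular, the left side is $O(\lambda^p)$ if $p<s$ or if all $b_i\le\lambda$.*

*Proof.* Note that $\|w\|_s\le\lambda$. Put $\xi_i'=\xi_i\mathbf 1_{\{|\xi_i|\le\lambda\}}$ and $\xi_i''=\xi_i-\xi_i'$. Then
$$\sum_i\mathbb E|\xi_i'|^2\le\sum_i\int_0^\lambda2t\min\{1,(w_i/t)^s\}\,dt\lesssim\lambda^2.$$
This is immediate for $s<2$. For $s=2$, the middle expression equals
$$\sum_i w_i^2\Big(1+2\log\frac\lambda{w_i}\Big)\le2\lambda^2+2\|w\|_2^2\log\frac{\lambda}{\|w\|_2}\le3\lambda^2.$$
Bernstein's inequality, applied to each coordinate, gives $\mathbb E|\sum_i(\xi_i'-\mathbb E\xi_i')|^p\lesssim\lambda^p$. Next,
$$\mathbb E|\xi_i''|^p\le w_i^s\lambda^{p-s}+p\,w_i^s\int_\lambda^{\max(\lambda,b_i)}t^{p-s-1}dt.$$
With $p=1$, this gives $\sum_i\mathbb E|\xi_i''|\lesssim\lambda$. We conclude by Rosenthal's inequality for nonnegative variables, $\mathbb E(\sum_i|\xi_i''|)^p\lesssim(\sum_i\mathbb E|\xi_i''|)^p+\sum_i\mathbb E|\xi_i''|^p$. ∎

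Set $A=\|w\|_2$ if $r=2$ and $A=\|w\|_{r,\infty}$ if $r<2$. Then $A\le\mathcal N_{p,d}(w)$, with equality for $p>1$.

**Lemma 2.** *For every law $\mu$, Borel set $B$ and $t>0$,*
$$\mathbb E\big(|\mu_w(B)-\mu(B)|-t\big)_+\lesssim\mu(B)A^rt^{1-r}.$$

*Proof.* If $r=2$, use $(|z|-t)_+\le z^2/t$. If $r<2$, apply this inequality to the contribution of the weights $w_i\le t$, and the triangle inequality to the others. The expectation is then at most
$$\mu(B)\Big(\frac1t\sum_{w_i\le t}w_i^2+2\sum_{w_i>t}w_i\Big).$$
Both terms in the bracket are $O(A^rt^{1-r})$, by integration of $\#\{i:w_i>z\}\le(A/z)^r$. ∎

The next lemma is the key to the weak norm in Theorem 1. For $p>1$, it replaces the sum over scales in (2) by a pointwise supremum, from which a penalty is subtracted. For laws $\mu,\nu$ on $I$, let $\Delta(Q)=\sum_R|\nu(R)-\mu(R)|$, where $R$ runs over the $2^d$ children of $Q$. Define
$$\alpha_i(x)=2^{i(d-p)}\mu(Q_i(x)),\qquad\beta_i(x)=2^{i(d-p)}\Delta(Q_i(x)),\qquad i\ge0.$$

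**Lemma 3.** *Let $p>1$ and $\gamma=2^{p-1}$. There is $C_0=C_0(p,d)$ such that*
$$\mathcal W_p^p(\mu,\nu)\le\int_I\sup_{j\ge0}\Big(C_0\sum_{i<j}\gamma^{i-j}\beta_i(x)-\sum_{i\ge j}\gamma^{i-j}\alpha_i(x)\Big)_+dx.$$

*Proof.* Step 1) We regularize a pair $f,g$ admissible in (1) by sup- and inf-convolution, in the spirit of Lasry and Lions (1986). For $x\in\mathbb R^d$, let
$$f_1(x)=\max_{y\in\bar I}\{f(y)-2^p|x-y|^p\},\qquad g_1(x)=\min_{z\in\bar I}\{g(z)+2^p|x-z|^p\}.$$
These functions are locally Lipschitz, with $f_1\ge f$ and $g_1\le g$ on $\bar I$. If $y,z$ are optimal at $x$, then
$$g_1(x)-f_1(x)>2^p(|x-y|^p+|x-z|^p)-|y-z|^p\ge|x-y|^p+|x-z|^p.$$
Thus $D=(g_1-f_1)^{1/p}$ is positive. At a point of differentiability, $|\nabla f_1(x)|=p2^p|x-y|^{p-1}\le p2^pD(x)^{p-1}$, and similarly for $g_1$. It follows that $D$ is $2^{p+1}$-Lipschitz and that $u=(f_1+g_1)/2$ satisfies $|\nabla u|\le p2^pD^{p-1}$ a.e. Since $f_1=u-D^p/2$ and $g_1=u+D^p/2$,
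$$\int f\,d\nu-\int g\,d\mu\le\int u\,d(\nu-\mu)-\frac12\int D^p\,d(\mu+\nu).\tag{6}$$

Step 2) We expand $u$ down to the scale $\varepsilon D$, where $\varepsilon=\varepsilon(p,d)$ is small. Let $\mathcal T$ be the set of dyadic cubes with $\ell(Q)>\varepsilon\sup_QD$. It is finite and closed under taking parents. Let $j(x)$ be the first $j\geq0$ such that $Q_j(x)\notin\mathcal T$. The cubes $S(x)=Q_{j(x)}(x)$ partition $I$. Since $D$ is Lipschitz and $\varepsilon$ is small, $\sup_{S(x)}D\le2D(x)$. Writing $u_Q$ for the Lebesgue average of $u$ on $Q$, we deduce
$$2^{-j(x)}\le2\varepsilon D(x),\qquad|u(x)-u_{S(x)}|\le C\varepsilon D(x)^p\le\tfrac14D(x)^p.\tag{7}$$
If $j(x)\ge1$, the parent of $S(x)$ lies in $\mathcal T$, so that $D(x)\le2^{1-j(x)}/\varepsilon$. Moreover,
$$u_{S(x)}=u_I+\sum_{Q\in\mathcal T}\ \sum_{R\text{ child of }Q}(u_R-u_Q)\mathbf 1_R(x),$$
and the Poincaré inequality gives $|u_R-u_Q|\lesssim\ell(Q)^{1-d}\int_QD^{p-1}$. Therefore
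$$\int u_{S(\cdot)}\,d(\nu-\mu)\le C\int_ID(x)^{p-1}\sum_{i<j(x)}\gamma^i\beta_i(x)\,dx\le C_0\int_I\sum_{i<j(x)}\gamma^{i-j(x)}\beta_i(x)\,dx.\tag{8}$$

Step 3) Let $S$ be a cube of the partition, with side $2^{-j}$. For $i\ge j$, we have $\int_S\alpha_i\,dx=2^{-ip}\mu(S)$. By (7), for $\varepsilon$ small,
$$\int_S\sum_{i\ge j}\gamma^{i-j}\alpha_i\,dx=2\cdot2^{-jp}\mu(S)\le\frac14\int_SD^p\,d\mu.\tag{9}$$
By (7) again, the right side of (6) is at most $\int u_{S(\cdot)}\,d(\nu-\mu)-\frac14\int D^pd\mu$. Insert (8) and (9), and take the supremum over $f,g$. ∎

### 4.2 Proof of Theorem 1

*Upper bound for laws on $I$, case $d<2p$.* Since $\mathbb E|\mu_w(Q)-\mu(Q)|\le\|w\|_2\mu(Q)^{1/2}$, inequality (2) and Cauchy–Schwarz give
$$\mathbb E[\mathcal W_p^p(\mu_w,\mu)]\lesssim\|w\|_2\sum_j2^{j(d/2-p)}\lesssim\|w\|_2.$$

*Upper bound for laws on $I$, case $p=1$, $d\ge2$.* By duality and (5),
$$\mathcal W_1(\mu_w,\mu)\le\int_I\Big|\sum_i w_i\big(K(x,Y_i)-\mathbb EK(x,Y_i)\big)\Big|\,dx.$$
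The bound on $K$ gives $\mathbb P(|K(x,Y_i)|>t)\lesssim\mu^*(x)t^{-s}$. For almost every $x$, Lemma 1 thus applies to $\xi_i=c\,w_iK(x,Y_i)/\mu^*(x)^{1/s}$. The expected integrand is $O(\mu^*(x)^{1/s}\mathcal N_{1,d}(w))$, and (4) concludes.

*Upper bound for laws on $I$, case $1<p\le d/2$.* Here $r(d-p)=d$. We apply Lemma 3 with $\nu=\mu_w$. Fix $x$ with $\mu^*(x)<\infty$, drop it from the notation, and put $\tau=A(\mu^*)^{1/r}$. By (4), it suffices to show that the integrand has expectation $O(\tau)$.

We have $\alpha_i\le2^{-ip}\mu^*$. Let $j_0$ be the largest $i$ with $\alpha_i\ge\tau$, or $j_0=-1$ if there is none. Define the deterministic thresholds
$$t_i=\frac{\gamma^{1/2}-1}{C_0}\,\tau\,\gamma^{(j_0-i)_+/2}.$$
Since $(j_0-i)_+\le(j_0-j)_++j-i$ for $i<j$,
$$C_0\sum_{i<j}\gamma^{i-j}t_i\le\tau\gamma^{(j_0-j)_+}\le\tau+\sum_{i\ge j}\gamma^{i-j}\alpha_i.$$
The last inequality uses the term $i=j_0$ when $j\le j_0$. The integrand in Lemma 3 is therefore at most $\tau+C_0\sum_i(\beta_i-t_i)_+$.

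We have $\mathbb E\beta_i\le2\alpha_i$. Lemma 2, applied to each child of $Q_i(x)$ with threshold $2^{-d}2^{-i(d-p)}t_i$, also gives $\mathbb E(\beta_i-t_i)_+\lesssim2^{ip}\alpha_iA^rt_i^{1-r}$. As $A^r=\tau^r/\mu^*$,
$$\mathbb E(\beta_i-t_i)_+\lesssim\min\Big\{\alpha_i,\ \tau\,\frac{2^{ip}\alpha_i}{\mu^*}\,\gamma^{-(r-1)(j_0-i)_+/2}\Big\}.$$
For $i\le j_0$, the minimum is at most $\tau\gamma^{-(r-1)(j_0-i)/2}$. For $i>j_0$, we have $\alpha_i\le\min(\tau,2^{-ip}\mu^*)$, so the minimum is at most $\tau\min(z_i^{-1},z_i)$ with $z_i=2^{ip}\tau/\mu^*$. Both bounds decay geometrically and sum to $O(\tau)$.

*Upper bound for general laws.* We first record a thinning inequality. If $\mathcal I$ contains each index independently with probability $\pi$, then
$$\mathbb E[\mathcal N_{p,d}(w\mathbf 1_{\mathcal I})]\lesssim\pi^{1/r}\mathcal N_{p,d}(w).\tag{10}$$
In the first three cases of Definition 1, this follows from Jensen's inequality, together with $\|w\mathbf 1_{\mathcal I}\|_2\le\|w\|_2$ inside the logarithm. In the fourth, order $w$ decreasingly. Then $\|w\mathbf 1_{\mathcal I}\|_{r,\infty}\le AZ^{1/r}$, where $Z=\max_i\#(\mathcal I\cap[1,i])/i$. The maximal inequality for reverse martingales gives $\mathbb P(Z>t)\le\pi/t$, whence (10).

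We now use dyadic shells, as in Dereich et al. (2013). For $l\in\mathbb Z$, let $B_l=\{2^{l-1}<|y|\le2^l\}$, $\pi_l=\mu(B_l)$ and $\hat\pi_l=\mu_w(B_l)$. Transport a mass $\min(\pi_l,\hat\pi_l)$ inside each shell and couple the remainders arbitrarily. This gives
$$\mathcal W_p^p(\mu_w,\mu)\le\sum_{l:\,\hat\pi_l>0}\hat\pi_l\,\mathcal W_p^p\big(\mu_w(\cdot\mid B_l),\mu(\cdot\mid B_l)\big)+2^{p-1}\sum_l2^{lp}|\hat\pi_l-\pi_l|.$$
Given $\mathcal I_l=\{i:Y_i\in B_l\}$, the points in $B_l$ are i.i.d. with law $\mu(\cdot\mid B_l)$. By the bounded case and the homogeneity of $\mathcal N_{p,d}$, the $l$-th term of the first sum has conditional expectation $O(2^{lp}\mathcal N_{p,d}(w\mathbf 1_{\mathcal I_l}))$. Lemma 2 with $t=A\pi_l^{1/r}$ gives $\mathbb E|\hat\pi_l-\pi_l|\lesssim A\pi_l^{1/r}$. Using (10), we obtain
$$\mathbb E[\mathcal W_p^p(\mu_w,\mu)]\lesssim\mathcal N_{p,d}(w)\sum_l2^{lp}\pi_l^{1/r}\lesssim\mathcal N_{p,d}(w)\int_0^\infty t^{p-1}\mu(|y|>t)^{1/r}dt.$$
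By translation invariance, the integral can be replaced by $J(\mu)$.

*Lower bound.* Laws on $I$ have $J(\mu)\lesssim1$, and $J$ and $\mathcal W_p^p$ scale in the same way under dilations. It therefore suffices to exhibit laws on $I$. For $p=1$ and $d\ge2$, we take $\mu=m$ and use Theorem 2, whose proof does not rely on Theorem 1.

Otherwise, let $b\ge2$ be an integer and let $\mu$ be uniform on the $N=b^d$ points of $I\cap b^{-1}\mathbb Z^d$. Any mass that moves travels at least $1/b$. With $\zeta_i$ i.i.d. Bernoulli of parameter $1/N$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E[\mathcal W_p^p(\mu_w,\mu)]\ge\frac{b^{d-p}}2\,\mathbb E\Big|\sum_i w_i\big(\zeta_i-\tfrac1N\big)\Big|\gtrsim b^{d-p}\,\mathbb E\Big(\sum_i w_i^2\big(\zeta_i-\tfrac1N\big)^2\Big)^{1/2}.$$
The choice $b=2$ gives the lower bound $c\|w\|_2$. If $d>2p$, fix $i\le n$ and take $b=\lfloor i^{1/d}\rfloor+1$, so that $i\le N\le2^di$. With probability at least $1-\exp(-2^{-d})$, one of the $i$ largest weights has $\zeta=1$, and the square root is then at least $w_{(i)}/2$. Hence
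$$\mathbb E[\mathcal W_p^p(\mu_w,\mu)]\gtrsim i^{1/r}w_{(i)}\tag{11}$$
for a law $\mu$ that depends only on $i$. Maximizing over $i$ completes the proof. ∎

### 4.3 Proof of Theorem 2

Let $\lambda=\mathcal N_{1,d}(w)$. We use the following construction with several choices of deterministic dyadic lengths $\ell_i\le1$. Let $S_i$ be the dyadic cube of side $\ell_i$ containing $Y_i$, let $\nu_i$ be the uniform law on $S_i$, and let $\nu=\sum_i w_i\nu_i$. Then $\mathbb E\nu_i=m$ and $\nu=\mathbb E[m_w\mid S_1,\dots,S_n]$. Put
$$K_i(x)=\int K(x,y)\,\nu_i(dy),\qquad V=\sum_i w_i(K_i-\mathbb EK_i).$$
By (5), we have $|K_i(x)|\lesssim(\ell_i+|x-Y_i|)^{1-d}$ and
$$\int u\,d(\nu-m)=\int_I\nabla u\cdot V\,dx.\tag{12}$$
This identity extends from smooth to Lipschitz $u$ by mollification. For a small constant $c$, the vectors $\xi_i=c\,w_iK_i(x)$ satisfy the assumptions of Lemma 1 with
$$b_i=w_i(2\ell_i)^{1-d}.\tag{13}$$

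*Upper bound.* Take $\ell_i\le w_i^{1/d}<2\ell_i$. Then $\mathcal W_p^p(m_w,\nu)\lesssim\sum_i w_i^{1+p/d}$. Moreover,
$$\mathcal W_p(\nu,m)\le p\|V\|_{L^p(I)},$$
an inequality due to Peyre (2018) and Ledoux (2017). For $p=1$, it follows from (12) and duality. For $p>1$, apply (3) to $\rho_t=(1-t^p)\nu+t^pm$ and $v_t=-pt^{p-1}V/\rho_t$, noting that the density $\rho_t$ is at least $t^p$ on $I$.

It remains to bound $\mathbb E|V(x)|^p$ by Lemma 1, where $b_i\le w_i^{1/d}$. The sum in that lemma is $O(\lambda^p)$ if $p<s$. It is at most $\sum_i w_i^p\log_+(w_i^{1/d}/\|w\|_s)$ if $p=s$. It is $O(\sum_i w_i^{1+p/d})$ if $p>s$, because $s+(p-s)/d=1+p/d$.

*Lower bound.* In any coupling, the mass $w_i$ sent to $Y_i$ comes from a measure dominated by $m$. At least half of it lies at distance at least $cw_i^{1/d}$ from $Y_i$. This gives the term $\sum_i w_i^{1+p/d}$. Steps 1 and 2 below show that $\mathbb E[\mathcal W_1(m_w,m)]\gtrsim\lambda$, which gives the term $\lambda^p$ by Jensen's inequality. Step 3 treats the last term.

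Step 1) We prove that $\mathbb E[\mathcal W_1(m_w,m)]\gtrsim\|w\|_s$. Choose $\ell_i$ such that
$$\ell_i^d\le\tfrac12(w_i/\|w\|_s)^s<(2\ell_i)^d.$$
Put $h_i=\ell_i/8$. Since $s/d=s-1$, we have $h_i\asymp(w_i/\|w\|_s)^{s-1}$. Let $Y_i^*$ be the reflection of $Y_i$ through the center of $S_i$. Call $i$ *good* if

- $S_i\not\subset S_j$ for every $j\ne i$, and
- the balls of radius $h_i$ centered at $Y_i$ and $Y_i^*$ are disjoint and contained in $S_i$.

Given $Y_i$, the first condition fails with probability at most $\sum_j\ell_j^d\le1/2$. The second holds with probability at least $(3/4)^d-(1/4)^d$. Thus $\mathbb P(i\text{ good})\ge c$. Two dyadic cubes are nested or disjoint, so all the balls attached to good indices are disjoint.

Given deterministic functions $\phi_i\ge0$ vanishing on $\{|y|\ge h_i\}$, define
$$u(y)=\sum_{i\text{ good}}\big(\phi_i(y-Y_i)-\phi_i(y-Y_i^*)\big).$$
Then $\int u\,dm=0$. Replacing $Y_i$ by $Y_i^*$ preserves the law of the sample and the event that $i$ is good, and it changes the sign of the $i$-th term. That term therefore has mean zero at $Y_j$ for $j\ne i$. Hence
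$$\mathbb E\int u\,d(m_w-m)=\sum_i w_i\phi_i(0)\,\mathbb P(i\text{ good})\ge c\sum_i w_i\phi_i(0).\tag{14}$$
With $\phi_i(y)=(h_i-|y|)_+$, the function $u$ is 1-Lipschitz and $\sum_i w_ih_i\asymp\|w\|_s$. This proves the claim, and $\|w\|_s=\lambda$ when $d\ge3$.

Step 2) Let $d=2$. We adapt the Lipschitz truncation argument of Ambrosio, Stra and Trevisan (2019), with a separate smoothing scale for each atom. Take now $\ell_i\le w_i/\lambda<2\ell_i$ and set
$$G_i(x)=-\tfrac12\log(\ell_i^2+|x-Y_i|^2),\qquad U=\sum_i w_i(G_i-\mathbb EG_i).$$
Like $K_i$, the gradient $\nabla G_i$ is bounded by $C(\ell_i+|x-Y_i|)^{-1}$. Since $b_i\le\lambda$ in (13), Lemma 1 gives
$$\mathbb E\int_I|V|^2\lesssim\lambda^2,\qquad\mathbb E\int_I|\nabla U|^4\lesssim\lambda^4.\tag{15}$$
We have $\int G_i\,d\nu_i\ge\log(1/\ell_i)-C$ and $\int G_i\,dm\le C$. By independence and centering,
$$\mathbb E\int U\,d(\nu-m)=\sum_i w_i^2\,\mathbb E\int G_i\,d(\nu_i-m)\ge\lambda^2-C\|w\|_2^2,\tag{16}$$
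where we used $1/\ell_i\ge\|w\|_2/w_i$.

The Lipschitz truncation theorem (Acerbi and Fusco, 1984) provides, for every $\Lambda>0$, a $\Lambda$-Lipschitz function $\tilde U$ such that $m(U\ne\tilde U)\lesssim\Lambda^{-4}\int_I|\nabla U|^4$. The two gradients agree a.e. on $\{U=\tilde U\}$. By Cauchy–Schwarz, $\int_I|\nabla(U-\tilde U)|^2\lesssim\Lambda^{-2}\int_I|\nabla U|^4$. Applying (12) to $U-\tilde U$, we get
$$\int U\,d(\nu-m)\le\Lambda\,\mathcal W_1(\nu,m)+\frac C\Lambda\Big(\int_I|\nabla U|^4\Big)^{1/2}\Big(\int_I|V|^2\Big)^{1/2}.$$
By convexity, $\mathbb E[\mathcal W_1(\nu,m)]\le\mathbb E[\mathcal W_1(m_w,m)]$. Taking expectations and using (15) and (16) yields
$$\lambda^2-C\|w\|_2^2\le\Lambda\,\mathbb E[\mathcal W_1(m_w,m)]+C\lambda^3/\Lambda.$$
Choose $\Lambda=2C\lambda$. Since $\|w\|_2\le\lambda$, we find $\lambda\lesssim\mathbb E[\mathcal W_1(m_w,m)]+\|w\|_2$. The last term is absorbed by Step 1.

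Step 3) Let $p=s$, so that the conjugate exponent of $p$ is $d$. Return to the construction of Step 1 and put $t_i=w_i^{1/d}$. Let $\phi_i=0$ if $h_i<t_i$, and otherwise
$$\phi_i(y)=\varepsilon t_i^p\log_+\frac{t_i+h_i}{t_i+|y|},\qquad 0<\varepsilon\le2^{-p}.$$
Define $\psi_i(z)=\sup_y\{|\phi_i(y)-\phi_i(z)|-\frac12|y-z|^p\}\ge0$. At most two balls contribute to a difference $u(y)-u(z)$, so
$$u(y)-u(z)\le|y-z|^p+\sum_{i\text{ good}}\big(\psi_i(z-Y_i)+\psi_i(z-Y_i^*)\big).$$
Integrating against an optimal coupling of $m_w$ and $m$ gives
$$\mathcal W_p^p(m_w,m)\ge\int u\,d(m_w-m)-2\sum_i\int_{\mathbb R^d}\psi_i.\tag{17}$$

To bound $\psi_i$ when $h_i\ge t_i$, write $\delta=|y-z|$. If $\delta\ge(t_i+|z|)/2$, then $|\phi_i(y)-\phi_i(z)|\le\varepsilon t_i^{p-1}\delta\le\delta^p/2$. Otherwise, $|\phi_i(y)-\phi_i(z)|\le2\varepsilon t_i^p\delta/(t_i+|z|)$, and both values vanish when $|z|\ge3h_i$. Young's inequality yields
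$$\int\psi_i\lesssim\int_{|z|<3h_i}\Big(\frac{\varepsilon t_i^p}{t_i+|z|}\Big)^ddz\lesssim\varepsilon^dw_i^p\log(1+h_i/t_i).$$
On the other hand, $w_i\phi_i(0)=\varepsilon w_i^p\log(1+h_i/t_i)$. For $\varepsilon$ small enough, (14) and (17) imply
$$\mathbb E[\mathcal W_p^p(m_w,m)]\gtrsim\sum_{i:\,h_i\ge t_i}w_i^p\log(1+h_i/t_i).$$
Finally, $h_i/t_i\asymp(w_i^{1/d}/\|w\|_s)^{s-1}$. The right side therefore controls the last term of Theorem 2 up to an error $O(\|w\|_s^p)$, which is absorbed by Step 1. ∎

### 4.4 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The upper bound uses the coupling argument of Dombry et al. (2023, Proposition 1). Condition on $X=x$ and on $X_1,\dots,X_n$. Let $(Y_i,\tilde Y_i)$ be independent optimal couplings of $F_{X_i}$ and $F_x$, and let $\tilde F=\sum_iW_{ni}(x)\delta_{\tilde Y_i}$. Then
$$2^{1-p}\,\mathcal W_p^p(\hat F_{n,x},F_x)\le\sum_iW_{ni}(x)|Y_i-\tilde Y_i|^p+\mathcal W_p^p(\tilde F,F_x).$$
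The first term has conditional mean at most $L^p\sum_iW_{ni}(x)|X_i-x|^{Hp}$. By Theorem 1, the second has conditional mean $O(M\mathcal N_{p,d}(W_n(x)))$.

For the lower bound, it suffices to obtain each term separately. First take $Y$ independent of $X$ and condition on the covariates. If $p=1$ or $d\le2p$, the last statement of Theorem 1 gives $R_n\gtrsim M\,\mathbb E[\mathcal N_{p,d}(W_n(X))]$. Otherwise, (11) gives $R_n\gtrsim M\,i^{1/r}\mathbb E[W_{n(i)}(X)]$ for every $i$. When the ordered weights are deterministic, the maximum over $i$ is $M\mathcal N_{p,d}(W_n(X))$.

Next, by the embedding theorem of Assouad (1983), there are $N$ and $c>0$, depending only on $k$ and $H$, and a map $g=(g_1,\dots,g_N)$ on $[0,1]^k$ such that
$$c|x-x'|^H\le|g(x)-g(x')|\le|x-x'|^H.$$
For $H=1$, take the identity. With $e_1$ a unit vector, each model $Y=Lg_l(X)e_1$ belongs to the class, and its risk equals
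$$L^p\,\mathbb E\Big[\sum_iW_{ni}(X)|g_l(X_i)-g_l(X)|^p\Big].$$
Averaging over $l\le N$ gives the first term. ∎

*Proof of Corollary 1.* Uniformly in $x\in[0,1]^k$ and $0\le t\le\sqrt k$, we have $\mathbb P(|X_1-x|\le t)\asymp t^k$. By the probability integral transform, the distance from $x$ to its $i$-th nearest neighbor is comparable to $U_{(i)}^{1/k}$, where $U_{(i)}$ is the $i$-th smallest of $n$ independent uniform variables. The moments of the Beta distribution give $\mathbb E[U_{(i)}^{Hp/k}]\asymp(i/n)^{Hp/k}$, and Theorem 3 concludes. ∎
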